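# BORDER RANK PER CLUSTER OF ADDITIVE QUERY ENCODINGS: POLYNOMIAL TIME OVER ℂ, UNCOMPUTABLE OVER ℝ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vinayak, Zrnic and Hassibi [1] gave explicit conditions under which the encoded answers to triangle queries form a tensor whose rank is the number of clusters $K$. We ask how far such a theorem extends to queries on $d$ items. We study additive encodings, in which the symbol of an answer is a weighted count of the pairs it groups together. We measure the noiseless tensor by its border rank, the least number of components with which least squares can fit it arbitrarily well. For complex factors we determine the border rank within an additive 2, for all $d$, $K$ and weights. It grows as $\rho K/2$, where $\rho\le d$ is a noncommutative rank, computable in polynomial time for rational weights. For real weights and real factors the growth rate is at most twice as large, and the factor 2 is approached as $d$ grows. Finally, when $d$ is part of the input, no algorithm approximates the real growth rate within a certain fixed factor $1+\varepsilon_0$. The last two examples use encodings that give different answers different integer symbols.

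***Index Terms*—** Crowdsourced Clustering, Border Rank, Noncommutative Rank, Undecidability

## 1. INTRODUCTION

A crowd worker who cannot name the class of an image can often still sort a few images into groups. Such comparisons have been collected on triples [2] and on larger grids of items [3]. An answer is a *partition*, so it must be turned into a number before a low-rank model can be fitted. The choice of numbers determines how many components the model needs.

**Encoded Queries:** In [1], the five answers to a triangle query receive the symbols $\alpha,\beta_1,\beta_2,\beta_3,0$. The resulting tensor has rank $K$ when $\alpha$ is a particular function of the $\beta_i$ and $K$ and some nondegeneracy conditions hold. The factors are found by a Fourier transform over the clusters, and both real and complex encodings are tested.

That construction sets aside the case $\alpha=\beta_1+\beta_2+\beta_3$, in which a symbol is the sum of the weights of the grouped pairs. This additive rule does not depend on $K$, makes sense for every query size, and can distinguish all answers. It is therefore a natural first test of whether the theorem of [1] extends beyond triangles.

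**Earlier Work:** For $d=3$, additive tensors are close relatives of the Coppersmith–Winograd tensors [4], and our reduction to matrices uses their approximate decomposition. Waring and cactus ranks of permutation-invariant cubics are determined in [5]. We know of no corresponding result for all additive encodings with $d\ge4$.

Matrices with an unspecified diagonal are related to tangent spaces of rank-one tensors in [6]. Their positive semidefinite rank minimization is shown to be hard in [7]. Isotropic subspaces are related to independent sets and to noncommutative rank in [8]. Commutator bounds on border rank go back to Strassen [9], and degenerating a decomposition by symmetries is an established method [10].

**Our Contributions:** We identify the border rank, up to an additive 2, with the codimension of a largest isotropic subspace (Section 3.3). Over $\mathbb C$ this gives a lower bound and a matching construction for every additive encoding (Theorem 3.1). Over $\mathbb R$ we construct encodings that need almost twice as many components, which is the worst possible ratio (Theorem 3.2). We then show that no effective analogue of Theorem 3.1 exists over $\mathbb R$ (Theorem 3.3).

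## 2. TENSORS AND OTHER TOOLS: A SHORT REVIEW

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $x\cdot y=x^\top y$, without conjugation, and $\perp$ refers to this form. The *border rank* $\operatorname{brank}_{\mathbb F}\mathbf T$ is the least $r$ such that $\mathbf T$ is a limit of sums of $r$ rank-one tensors over $\mathbb F$. Equivalently, it is the least $r$ for which the fully observed least squares CP objective has infimum zero [11]. It is a lower bound on CP rank.

We use three published results.

**Theorem 2.1 (Noncommutative rank [12, 13, 14])** *The noncommutative rank of a family of $d\times d$ complex matrices $A_i$ equals*
$$2d-\max\{\dim P+\dim Q:\ p^\top A_iq=0\ \text{ for all } i,\ p\in P,\ q\in Q\},$$
*where $P,Q$ range over subspaces of $\mathbb C^d$. For rational matrices it is computable in deterministic polynomial time.*

**Theorem 2.2 (Ramanujan graphs [15])** *For arbitrarily large $\Delta$ there are $\Delta$-regular graphs of arbitrarily large girth whose adjacency matrix has norm at most $2\sqrt\Delta$ on the orthogonal complement of the all-ones vector.*

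A *game* with $C$ answers is a list of question pairs $(x_t,y_t)$, $t=1,\dots,L$, with repetitions allowed, together with sets $F_t\subseteq[C]^2$ of losing answers. A *synchronous strategy* chooses a dimension $N$ and assigns to each question $x$ orthogonal projectors $\Pi^x_1,\dots,\Pi^x_C$ on $\mathbb C^N$ that sum to $I$. With $\tau=\operatorname{tr}/N$, its *loss* is
$$\frac1L\sum_{t=1}^L\ \sum_{(a,b)\in F_t}\tau(\Pi^{x_t}_a\Pi^{y_t}_b).$$

**Theorem 2.3 (MIP\* = RE with constant answer size [16, 17]; see also [18, Sections 1 and 2.2])** *There are constants $C$ and $\sigma>0$ and an algorithm that maps each Turing machine to a game with $C$ answers, with the following property. If the machine halts, some synchronous strategy has loss $0$. Otherwise every synchronous strategy has loss at least $\sigma$.*

We also use an elementary fact about *graded limits*. Let $\phi_t$ act on a finite-dimensional direct sum $\bigoplus_aV_a$ by multiplying $V_a$ by $t^a$, for distinct integers $a$. For any subspace $\mathcal S$, the subspaces $\phi_t\mathcal S$ converge as $t\to0$ to a subspace $\bigoplus_a\mathcal S_a$ of the same dimension, with $\mathcal S_a\subseteq V_a$. To see this, take a basis of $\mathcal S$ in echelon form and keep the lowest nonzero component of each vector.

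## 3. MAIN RESULTS

Consider items divided into $K\ge2$ nonempty clusters, and queries of size $d\ge2$.

### 3.1. Additive Encoding of $d$-Item Queries

Let $W=(w_{ij})$ be a symmetric $d\times d$ matrix with zero diagonal. An answer is encoded by the sum of $w_{ij}$ over all pairs $i<j$ that it places in one group. The encoding is *lossless* if different partitions of $[d]$ receive different symbols.

As in [1], tuples with repeated items are filled by the same rule. The true tensor $\mathbf T^*$ is then obtained by repeating slices of the $K\times\dots\times K$ core
$$\mathbf B_K(l_1,\dots,l_d)=\sum_{i<j}w_{ij}\,\mathbb 1[l_i=l_j].\tag{3.1}$$
Hence $\mathbf T^*$ and $\mathbf B_K$ have the same border rank. The *border rank per cluster* is
$$r_{\mathbb F}(W)=\lim_{K\to\infty}\operatorname{brank}_{\mathbb F}(\mathbf B_K)/K .$$
Section 3.3 shows that the limit exists.

### 3.2. Border Rank of the True Tensor

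Define the skew-symmetric matrices
$$A_i=\mathbf e_i\mathbf e_i^\top W-W\mathbf e_i\mathbf e_i^\top,\qquad i=1,\dots,d .$$
They span the commutators of $W$ with diagonal matrices. Let $\rho(W)\le d$ be their noncommutative rank. Let $\kappa(W)$ be the least codimension of a subspace of $\mathbb C^d$ on which all the forms $u^\top A_iu'$ vanish.

**Theorem 3.1** *For every complex $W$ and every $K\ge2$, we have $m\le\operatorname{brank}_{\mathbb C}\mathbf B_K\le m+2$, where*
$$m=\begin{cases}\frac{K-1}{2}\,\rho(W), & K\text{ odd},\\[2pt] \frac{K-2}{2}\,\rho(W)+\kappa(W), & K\text{ even}.\end{cases}$$
*Moreover, $\rho(W)/2\le\kappa(W)\le\rho(W)$. In particular $r_{\mathbb C}(W)=\rho(W)/2$, which is computable in polynomial time for rational $W$.*

**Theorem 3.2** *Every real $W$ satisfies $r_{\mathbb C}(W)\le r_{\mathbb R}(W)\le2r_{\mathbb C}(W)$. For every $\varepsilon>0$ there are a query size $d$ and a lossless additive encoding with positive integer weights such that $r_{\mathbb C}(W)\le d/2$, while*
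$$\operatorname{brank}_{\mathbb R}\mathbf B_K\ge(1-\varepsilon)\,d\,(K-1)\qquad\text{for all }K\ge2 .$$

**Theorem 3.3** *There is a constant $\varepsilon_0>0$ for which the following task has no algorithm. Given $d$ and a lossless additive encoding $W$ with positive integer weights, output a rational number between $r_{\mathbb R}(W)$ and $(1+\varepsilon_0)\,r_{\mathbb R}(W)$.*

### 3.3. Proof of Theorem 3.1

We pass from tensors to matrices and then from matrices to subspaces. Both steps hold over either field. Put $N=K-1$ and $\mathbf W=W\otimes I_N$.

Let $m_{\mathbb F}(W,N)$ be the least $r$ for which there is a sequence of symmetric $dN\times dN$ matrices over $\mathbb F$, of rank at most $r$, whose $(i,j)$ blocks converge to $w_{ij}I_N$ for all $i\ne j$. The diagonal blocks are unconstrained and may diverge.

**Lemma 3.4** $\;m_{\mathbb F}(W,N)\le\operatorname{brank}_{\mathbb F}\mathbf B_K\le m_{\mathbb F}(W,N)+2$.

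**Proof** Let the columns of a real $K\times N$ matrix $\Phi$ be an orthonormal basis of $\mathbf 1^\perp$. Contract mode $i$ of a tensor with $\mathbf 1/K+\Phi x_i$, where $x_i\in\mathbb F^N$. This identifies tensors with polynomials that are affine in each $x_i$. Rank-one tensors become products of $d$ affine functions. By (3.1), $\mathbf B_K$ becomes
$$c+\sum_{i<j}w_{ij}\,x_i\cdot x_j,\qquad c=\frac1K\sum_{i<j}w_{ij}.$$
For a symmetric block matrix $M$, write $q_M=\sum_{i<j}x_i^\top M_{ij}x_j$.

*Lower bound:* Suppose $\mathbf B_K$ is a limit of sums of $r$ products. After a small perturbation, each sum has the form $\sum_{s\le r}\lambda_s\prod_i(1+v_{si}\cdot x_i)$. Its quadratic part is $q_M$, where $M=\sum_s\lambda_sv_sv_s^\top$ and $v_s=(v_{s1},\dots,v_{sd})$. These matrices have rank at most $r$, and their off-diagonal blocks converge to $w_{ij}I_N$.

*Construction:* A symmetric matrix of rank at most $r$ can be written as $M=\sum_{s\le r}\lambda_sv_sv_s^\top$. Then
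$$t^{-2}\sum_s\lambda_s\prod_i(1+t\,v_{si}\cdot x_i)=(\text{an affine function})+q_M+O(t).$$
An affine function $a+\sum_iu_i\cdot x_i$ has border rank at most 2, since it is the limit of $(a-1/h)+h^{-1}\prod_i(1+h\,u_i\cdot x_i)$ as $h\to0$. Thus $c+q_M$ has border rank at most $r+2$. This bound is preserved along a sequence of matrices $M$ that defines $m_{\mathbb F}$. ∎

Taking direct sums shows that $m_{\mathbb F}(W,N)$ is subadditive in $N$. So $r_{\mathbb F}(W)=\lim_N m_{\mathbb F}(W,N)/N$ exists.

For $x,x'\in(\mathbb F^N)^d$, put $y=\mathbf Wx$ and $y'=\mathbf Wx'$, and define
$$\omega_i(x,x')=x_i\cdot y_i'-y_i\cdot x_i'=x^\top(A_i\otimes I_N)\,x'.\tag{3.2}$$
A subspace is *isotropic* if all the $\omega_i$ vanish on it. Let $\iota_{\mathbb F}(W,N)$ be the largest dimension of an isotropic subspace.

**Lemma 3.5** $\;m_{\mathbb F}(W,N)=dN-\iota_{\mathbb F}(W,N)$.

**Proof** *Lower bound:* Take symmetric matrices $\mathbf W_t+X_t$ of rank at most $r$, where $X_t$ is block diagonal and $\mathbf W_t\to\mathbf W$. On the kernel of such a matrix, $(\mathbf W_tx)_i=-X_{t,i}x_i$. Since $X_{t,i}$ is symmetric, the forms (3.2), with $\mathbf W_t$ in place of $\mathbf W$, vanish on the kernel. Choose a $(dN-r)$-dimensional subspace of each kernel. By compactness of the Grassmannian, a subsequence converges, and its limit is isotropic for $\mathbf W$.

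*Construction:* Let $\mathcal S$ be isotropic, and let $\mathcal I_i=\{(x_i,y_i):x\in\mathcal S\}$. We first perturb each $\mathcal I_i$ into the graph of a linear map.

Let $U_i$ be the projection of $\mathcal I_i$ onto its first coordinate, and let $Z_i=\{z:(0,z)\in\mathcal I_i\}$. Isotropy gives $U_i\perp Z_i$. Choose a symmetric matrix $S_i$ whose bilinear form is nondegenerate on $Z_i$. Then $S_i$ is injective on $Z_i$, and $S_iZ_i\cap U_i=0$.

Take a basis of $\mathcal I_i$ consisting of vectors $(0,z_a)$ and $(u_b,z_b')$, where the $u_b$ form a basis of $U_i$. For small $t\ne0$, the vectors $S_iz_a$ and $u_b+tS_iz'_b$ are linearly independent. So the map
$$(x_i,y_i)\mapsto\tilde x_i=x_i+tS_iy_i$$
is injective on $\mathcal I_i$. We also have $\tilde x_i\cdot y_i'=y_i\cdot\tilde x_i'$. Hence $\tilde x_i\mapsto-y_i$ is a well-defined linear map that is symmetric on its domain. It extends to a symmetric $N\times N$ matrix $X_i$.

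Let $S$ and $X$ be the block diagonal matrices with these blocks, and set
$$\mathbf W_t=\mathbf W(I+tS\mathbf W)^{-1}=(I+t\mathbf WS)^{-1}\mathbf W .$$
This matrix is symmetric and tends to $\mathbf W$. For $x\in\mathcal S$ we have $\tilde x=(I+tS\mathbf W)x$ and $\mathbf W_t\tilde x=y=-X\tilde x$. Thus $\mathbf W_t+X$ has nullity at least $\dim\mathcal S$, and its off-diagonal blocks have the required limits. ∎

It remains to compute $\iota_{\mathbb C}$. Put $h=\lfloor N/2\rfloor$. Choose a basis of $\mathbb C^N$ consisting of $p_1,q_1,\dots,p_h,q_h$ and, if $N$ is odd, one more vector $o$. Choose it so that $p_a\cdot q_a=1$, $o\cdot o=1$, and all other products of basis vectors are zero.

The maps
$$p_a\mapsto t^ap_a,\qquad q_a\mapsto t^{-a}q_a,\qquad o\mapsto o$$
preserve the dot product. Applied to every $x_i$, they therefore preserve every $\omega_i$. By taking a graded limit, we may assume that a largest isotropic subspace has the form
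$$\bigoplus_{a=1}^h\big(P_a\otimes p_a\ \oplus\ Q_a\otimes q_a\big)\ \oplus\ O\otimes o,\qquad P_a,Q_a,O\subseteq\mathbb C^d,$$
where the last summand is absent when $N$ is even.

We have $\omega_i(u\otimes z,u'\otimes z')=(u^\top A_iu')(z\cdot z')$. So this subspace is isotropic exactly when every $A_i$ vanishes on each $P_a\times Q_a$ and on $O\times O$. The summands can be maximized independently, and Theorem 2.1 gives
$$\iota_{\mathbb C}(W,N)=h\,(2d-\rho)+(N-2h)(d-\kappa).$$
Lemmas 3.4 and 3.5 now give the formula for $m$.

Finally, taking $P=Q=O$ in Theorem 2.1 gives $\rho\le2\kappa$. For an optimal pair $P,Q$, all the forms vanish on $P\cap Q$, which has dimension at least $d-\rho$. Hence $\kappa\le\rho$. ∎

### 3.4. Proof of Theorem 3.2

The real part of a complex matrix of rank $r$ has rank at most $2r$. For real $W$ this gives $m_{\mathbb C}\le m_{\mathbb R}\le2m_{\mathbb C}$, which proves the first assertion.

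Our examples will first have $0/1$ weights. The next lemma makes them lossless.

**Lemma 3.6** *From any $0/1$ weight matrix $W$ one can compute a lossless $W'$ of the same size, with positive integer weights, such that $|m_{\mathbb R}(W',N)-m_{\mathbb R}(W,N)|\le N$ for all $N$.*

**Proof** Put $\lambda_i=4^{2^i}$ and $w'_{ij}=w_{ij}+\lambda_i\lambda_j$ for $i\ne j$. The products $\lambda_i\lambda_j$ with $i<j$ are distinct powers of 4. So each weight exceeds the sum of all smaller weights, and the symbol determines the set of grouped pairs. The inequality holds because $\lambda\lambda^\top\otimes I_N$ has rank $N$. ∎

**Lemma 3.7** *Let $0<\eta<1$. Let $W$ be the adjacency matrix of a graph on $d$ vertices from Theorem 2.2. If $\Delta$ is large enough in terms of $\eta$, and the girth $g$ is large enough in terms of $\eta$ and $\Delta$, then $\iota_{\mathbb R}(W,N)\le4\eta dN$ for every $N$.*

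This is sufficient. By Lemmas 3.4–3.6, the encoding $W'$ satisfies
$$\operatorname{brank}_{\mathbb R}\mathbf B_K\ge(1-4\eta-1/d)\,d\,(K-1),$$
and $d>\Delta$ can be taken large. Theorem 3.1 gives $r_{\mathbb C}(W')\le d/2$.

**Proof of Lemma 3.7** We use an approximate form of the matrix-valued resolvent equation of random matrix theory [19]. All estimates must be uniform in $N$ and in the free diagonal blocks. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

*Reduction to a trace:* Write $\iota=\iota_{\mathbb R}(W,N)$. By Lemma 3.5, there is a real symmetric block diagonal $X$ such that
$$H=\Delta^{-1/2}\mathbf W+X$$
is within $\eta$, in operator norm, of a symmetric matrix of nullity at least $\iota$. Thus $H$ has at least $\iota$ eigenvalues in $[-\eta,\eta]$. Put
$$R=(H-\mathrm i\eta I)^{-1},\qquad \bar R=\frac1d\sum_iR_{ii},\qquad Y=\operatorname{Im}\bar R .$$
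Since $\operatorname{Im}R=\eta(H^2+\eta^2I)^{-1}$, we have $Y\succ0$ and $\iota\le2\eta d\operatorname{tr}Y$. It suffices to prove that $\operatorname{tr}Y\le2N$.

*The resolvent equation:* Fix a vertex $i$. Let $H^{(i)}$ be $H$ with block row and column $i$ deleted, and let $R^{(i)}=(H^{(i)}-\mathrm i\eta I)^{-1}$. Let $b$ be block column $i$ of $H$ without its diagonal block, and let $\Gamma=R^{(i)}b$. Both resolvents have norm at most $1/\eta$, and $\|b\|_F^2=N$. The Schur complement formulas give
$$R_{ii}=(X_i-\mathrm i\eta I-\Sigma_i)^{-1},\qquad \Sigma_i=\frac1\Delta\sum_{j,k\sim i}R^{(i)}_{jk},\qquad R_{jj}=R^{(i)}_{jj}+\Gamma_jR_{ii}\Gamma_j^\top .$$
Here $\Gamma_j$ is block $j$ of $\Gamma$. Therefore
$$\Sigma_i-\bar R=\frac1\Delta\sum_{\substack{j,k\sim i\\ j\ne k}}R^{(i)}_{jk}\;-\;\frac1\Delta\sum_{j\sim i}\Gamma_jR_{ii}\Gamma_j^\top\;+\;\Big(\frac1\Delta\sum_{j\sim i}R_{jj}-\bar R\Big).\tag{3.3}$$
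We bound the three terms in turn.

1. We use the conjugation of Combes and Thomas [20]. Fix $j\sim i$. Let $\ell(v)$ be the distance from $j$ to $v$ after deleting $i$, capped at $g-2$. Every other neighbor $k$ of $i$ has $\ell(k)=g-2$. Put $\theta=1+\eta/(2\sqrt\Delta)$ and $\Theta=\operatorname{diag}(\theta^{\ell(v)})\otimes I_N$.

   Conjugation by $\Theta$ fixes the diagonal blocks of $H^{(i)}$. It changes the rest by at most $\sqrt\Delta(\theta-1)=\eta/2$ in norm. Hence $\|\Theta R^{(i)}\Theta^{-1}\|\le2/\eta$, and so $\|R^{(i)}_{kj}\|\le2\theta^{2-g}/\eta$. The first term has trace norm at most $2N\Delta\theta^{2-g}/\eta$.

2. The second term has trace norm at most $\|\Gamma\|_F^2/(\Delta\eta)\le N/(\Delta\eta^3)$.

3. Apply the spectral bound of Theorem 2.2 to each entry of the function $j\mapsto R_{jj}$. The squared Frobenius norm of the third term, averaged over $i$, is at most $4N/(\Delta\eta^2)$. Its average trace norm is therefore at most $2N/(\eta\sqrt\Delta)$.

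*Conclusion:* Put $\tilde R_i=(X_i-\mathrm i\eta I-\bar R)^{-1}$ and $Y'=\eta I+Y$. For a real symmetric matrix $Z$ we can write
$$\tilde R_i=Y'^{-1/2}(Z-\mathrm iI)^{-1}Y'^{-1/2}.$$
It follows that $\|\tilde R_i\|\le1/\eta$ and $\operatorname{Im}\tilde R_i\preceq Y'^{-1}$. Since $R_{ii}-\tilde R_i=R_{ii}(\Sigma_i-\bar R)\tilde R_i$, the bounds on (3.3) give
$$\frac1d\sum_i\|R_{ii}-\tilde R_i\|_1\le\frac N{\eta^2}\Big(\frac{2\Delta\theta^{2-g}}{\eta}+\frac1{\Delta\eta^3}+\frac2{\eta\sqrt\Delta}\Big)\le N,$$
once $\Delta$ and then $g$ are large enough. Averaging imaginary parts over $i$, we obtain
$$Y\preceq(\eta I+Y)^{-1}+\Xi,\qquad\|\Xi\|_1\le N .$$
Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue greater than 1. Then $\operatorname{tr}\Pi Y\le\operatorname{tr}\Pi+N$. Also $\operatorname{tr}(I-\Pi)Y\le N-\operatorname{tr}\Pi$. Adding these gives $\operatorname{tr}Y\le2N$. ∎

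### 3.5. Proof of Theorem 3.3

For a graph $G=(V,E)$, define
$$\operatorname{pack}_{\mathbb F}(G,N)=\max\Big\{\sum_{v\in V}\dim U_v:\ U_v\subseteq\mathbb F^N,\ \ U_u\perp U_v\text{ for all }uv\in E\Big\}.$$
This is superadditive in $N$. The limit $\alpha_p(G)$ of $\operatorname{pack}_{\mathbb R}(G,N)/N$, which is also its supremum, is Roberson's projective packing number [21].

Replace every edge $uv$ by a path $u-a-b-v$ through two new vertices, as Poljak does for independent sets [22]. Let $W_G$ be the adjacency matrix of the resulting graph, which has $d=|V|+2|E|$ vertices.

**Lemma 3.8** *Over either field, $m_{\mathbb F}(W_G,N)=(|V|+|E|)N-\operatorname{pack}_{\mathbb F}(G,N)$. In particular,*
$$r_{\mathbb R}(W_G)=|V|+|E|-\alpha_p(G).$$

**Proof** By Lemma 3.5, we must show that $\iota_{\mathbb F}(W_G,N)=|E|N+\operatorname{pack}_{\mathbb F}(G,N)$.

*Construction:* Take an optimal packing. On each path $u-a-b-v$, set $U_a=U_u^\perp$ and $U_b=U_u$. Adjacent vertices of the subdivided graph then carry orthogonal subspaces. The direct sum of all these subspaces is isotropic, since every term of (3.2) vanishes on it. It has the required dimension.

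*Optimality:* Let $\mathcal S$ be isotropic. Let $\mathcal S_0$ consist of its vectors that vanish on all vertices of $V$. For an edge $f$ with path $u-a-b-v$, let $Z_f\subseteq\mathbb F^{2N}$ be the set of pairs $(x_a,x_b)$ with $x\in\mathcal S_0$. Then $\dim\mathcal S_0\le\sum_f\dim Z_f$.

The equation $\omega_a=0$ shows that $Z_f$ is isotropic for the symplectic form
$$\Omega\big((s,t),(s',t')\big)=s\cdot t'-t\cdot s'.$$
Extend $Z_f$ to an $N$-dimensional $\Omega$-isotropic subspace $\Lambda_f$. Its dot-product complement is $\Lambda_f^\perp=\{(t,-s):(s,t)\in\Lambda_f\}$, which is again $\Omega$-isotropic.

For $x\in\mathcal S$ and $x'\in\mathcal S_0$, direct expansion gives
$$0=\omega_a(x,x')+\omega_b(x,x')=-(x_u\cdot x'_a+x_v\cdot x_b').$$
So $(x_u,x_v)\in Z_f^\perp$ for all $x\in\mathcal S$. Requiring $(x_u,x_v)\in\Lambda_f^\perp$ therefore imposes at most $N-\dim Z_f$ further linear conditions.

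Project $\mathcal S$ onto the coordinates in $V$, and impose these conditions for every edge. We obtain a subspace $\mathcal S'\subseteq(\mathbb F^N)^V$ with $\dim\mathcal S'\ge\dim\mathcal S-|E|N$, on which
$$x_u\cdot x_v'=x_v\cdot x_u'\qquad\text{for all }uv\in E .$$
These equations are preserved when each $x_v$ is multiplied by its own nonzero scalar. A graded limit therefore gives a subspace $\bigoplus_vU_v$ of the same dimension that satisfies them. Taking $x\in U_u$ and $x'\in U_v$ shows that $U_u\perp U_v$. Hence $\dim\mathcal S'\le\operatorname{pack}_{\mathbb F}(G,N)$. ∎

To obtain a constant relative gap in $r_{\mathbb R}$, we need graphs with few edges. We combine the usual graph of a game (see [23]) with the expander replacement of [24].

**Lemma 3.9** *There are constants $C_1$ and $\delta_0>0$ with the following property. From a game of length $L$ given by Theorem 2.3, possibly with its list repeated, one can compute a graph $G$ with $|V|+|E|\le C_1L$. If the machine halts, then $\alpha_p(G)\ge2L$. Otherwise $\alpha_p(G)\le2L(1-\delta_0)$.*

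**Proof** Create $2L$ *slots* $(t,1)$ and $(t,2)$, labeled by the questions $x_t$ and $y_t$. On the $k$ slots that share a label, place an expander of degree at most $D$ satisfying
$$\frac1k\sum_{s,s'}\|z_s-z_{s'}\|^2\le\gamma\sum_{ss'\text{ an edge}}\|z_s-z_{s'}\|^2\tag{3.4}$$
for all Euclidean vectors $z_s$. Such graphs exist for every $k$, with absolute integer constants $D$ and $\gamma$ [25]. They can be found by exhaustive search.

The vertices of $G$ are the pairs $(s,a)$ of a slot and an answer. Join $(s,a)$ to $(s',b)$ in three cases:

1. $s=s'$ and $a\ne b$.
2. $ss'$ is an expander edge and $a\ne b$.
3. $s=(t,1)$, $s'=(t,2)$ and $(a,b)\in F_t$.

There are $2LC$ vertices and the degrees are bounded, so $|V|+|E|\le C_1L$.

*The machine halts:* Take a strategy of loss 0 on $\mathbb C^N$. Give $(s,a)$ the range of $\Pi^x_a$, where $x$ is the label of $s$, and view it as a subspace of $\mathbb R^{2N}$. For projectors, $\tau(\Pi\Pi')=0$ implies $\Pi\Pi'=0$. So this is a packing, and its total dimension is $2L\cdot2N$.

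*The machine does not halt:* Take a packing in $\mathbb R^N$ of total dimension $2L(1-\delta)N$, with projectors $\Pi_{s,a}$. By the edges of type 1, the matrix $I-\sum_a\Pi_{s,a}$ is a projector. Call its normalized trace $\delta_s$, so that $\sum_s\delta_s=2L\delta$. Add this projector to $\Pi_{s,1}$, and call the resulting complete family $\hat\Pi_s=(\hat\Pi_{s,a})_a$.

If $\Pi_{s,a}\Pi_{s',b}=0$ for all $(a,b)$ in a set $F$, then expanding the two added projectors gives
$$\sum_{(a,b)\in F}\tau(\hat\Pi_{s,a}\hat\Pi_{s',b})\le\delta_s+\delta_{s'}.\tag{3.5}$$
Use the Euclidean distance
$$\|\hat\Pi_s-\hat\Pi_{s'}\|^2=\sum_a\tau\big((\hat\Pi_{s,a}-\hat\Pi_{s',a})^2\big)=2\sum_{a\ne b}\tau(\hat\Pi_{s,a}\hat\Pi_{s',b}).$$
On an expander edge, (3.5) bounds this by $2(\delta_s+\delta_{s'})$. By (3.4), each label $x$ therefore has a slot $s_x$ with
$$\sum_{s\text{ labeled }x}\|\hat\Pi_s-\hat\Pi_{s_x}\|^2\le2\gamma D\sum_{s\text{ labeled }x}\delta_s .$$

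Define a strategy by $\Pi^x=\hat\Pi_{s_x}$. The distance from $\hat\Pi_s$ to the family chosen for its label, averaged over all slots, is at most $\sqrt{2\gamma D\delta}$. By Cauchy–Schwarz, replacing the families of two slots by the chosen ones changes each term $\tau(\hat\Pi_{s,a}\hat\Pi_{s',b})$ by at most the sum of the two distances. Applying (3.5) to the edges of type 3, we find that the loss is at most
$$2\delta+2C^2\sqrt{2\gamma D\delta}.$$
The loss is at least $\sigma$. Hence $\delta\ge\delta_0$ for an absolute constant $\delta_0>0$. ∎

Given a Turing machine, repeat the list of its game until $L\ge2/\delta_0$. Construct $G$, and apply Lemma 3.6 to $W_G$ to obtain a lossless encoding $W'$. Put $q=|V|+|E|-2L+1$, so that $q\le C_1L$. By Lemmas 3.6, 3.8 and 3.9:

- If the machine halts, then $r_{\mathbb R}(W')\le q$.
- Otherwise $r_{\mathbb R}(W')\ge q+2L\delta_0-2\ge q+L\delta_0$.

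An approximation algorithm with $\varepsilon_0<\delta_0/C_1$ would distinguish these cases and so decide the halting problem. ∎

### 3.6. Discussion

1. The two fields differ at one step. The complex orthogonal group contains the scalings $p_a\mapsto t^ap_a$, $q_a\mapsto t^{-a}q_a$, which split the problem into small pieces. The real orthogonal group is compact and has no such scalings.
2. For $p_a$ and $q_a$ one may take the Fourier vectors of frequencies $a$ and $-a$ on the clusters. The Fourier basis used in [1] thus remains the right one over $\mathbb C$, provided conjugate frequencies are treated in pairs.
3. Adding a bonus to the symbol of the answer "all items together" changes the border rank by at most $K$. For $d=3$, additive encodings with such a bonus include every encoding considered in [1].
4. Each $A_i$ is skew-symmetric of rank at most two. By [26], $r_{\mathbb C}(W)$ is therefore also the optimum of a fractional linear matroid parity problem.
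5. For any one $K$, the real border rank is computable by quantifier elimination. Theorem 3.3 concerns its growth with $K$, with no bound on $d$.

## 4. WORKED EXAMPLES

### 4.1. Triangles

Let $d=3$, with nonzero real weights. Put $w_{ij}w_{ik}/w_{jk}$ in diagonal position $i$, where $\{i,j,k\}=\{1,2,3\}$. The completed matrix has rank one, so $m_{\mathbb R}(W,N)\le N$. A single off-diagonal block already has rank $N$. Over both fields the border rank thus lies between $K-1$ and $K+1$, and triangles do not exhibit the separation.

### 4.2. Why Complex Factors Save Components

On the two coordinates belonging to a pair $p_a,q_a$, the matrix to be completed is $\begin{bmatrix}0&W\\W&0\end{bmatrix}$. Now
$$\begin{bmatrix}t^{-1}I&W\\W&tW^2\end{bmatrix}$$
has rank $d$. Its divergent entries lie in the free diagonal blocks, and $tW^2\to0$. So $d$ components cover two of the $K-1$ coordinates at once, whatever the weights. Theorem 3.1 says that the best cost for such a pair is $\rho(W)$, and that treating more coordinates together gains nothing.

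### 4.3. Nine Items on a Circle

Show nine items in a circle, and encode an answer by the number of neighboring pairs that it groups together. This encoding, which is not lossless, is $W_G$ for a triangle $G$.

Over $\mathbb R$, three mutually orthogonal subspaces have total dimension at most $N$, so $\operatorname{pack}_{\mathbb R}(G,N)=N$. Over $\mathbb C$, any two of them have total dimension at most $N$, so the total is at most $\lfloor3N/2\rfloor$. This is attained by giving all three vertices the span of the $p_a$, and adding $o$ to one of them when $N$ is odd. Lemmas 3.4 and 3.8 give
$$5(K-1)\le\operatorname{brank}_{\mathbb R}\mathbf B_K\le5(K-1)+2,$$
$$\Big\lceil\tfrac92(K-1)\Big\rceil\le\operatorname{brank}_{\mathbb C}\mathbf B_K\le\Big\lceil\tfrac92(K-1)\Big\rceil+2 .$$
The complex border rank is strictly smaller for every $K\ge7$. Its rate $9/2$ is not an integer, so a construction that spends the same number of components on each cluster cannot be optimal for large $K$.

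## 5. CONCLUSION AND FUTURE WORK

For additive encodings, the explicit theory of [1] extends to all query sizes when factors are complex and rank is replaced by border rank. With real factors the border rank per cluster can be almost twice as large, and no algorithm approximates it within a certain fixed factor.

These results concern the noiseless, fully observed tensor. They bound the exact CP rank only from below, and they do not address clustering accuracy under noise. It remains open whether the complex formula extends to encodings with interactions among three or more items, and whether the real rate is already uncomputable for some fixed query size.
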